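# A Sharp Count of Delay Lines for Exact-Memory State Feedback of State-Delayed Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact-memory state feedback for a state-delayed linear system uses the present state, the delayed state and a linear filter driven by both, with gains that do not depend on the delay. This paper determines how far its delay margin can be improved by also passing filter signals through the delay. For a time-invariant plant with $n$ states and a constant delay in $[0,\bar\tau]$, we show that $m_n=\max\{0,n(n-3)/2\}$ additional scalar delay lines achieve every $\bar\tau$ that any finite number of lines can achieve, and we characterize these $\bar\tau$ explicitly. The count is sharp. For every $n\ge4$ there are single-input plants that one controller with $m_n$ lines stabilizes for all constant delays, while the best margin with fewer lines is arbitrarily small, whatever the filter order. Thus the usual structure, with a freely chosen filter, gives the best margin for all $n$-state plants if and only if $n\le3$. The obstruction applies to linear parameter-varying (LPV) plants under any rate bounds. The construction extends to sufficiently slow delay and parameter variations, with sampled scheduling.

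## 1 Introduction

When the delay of a plant can be measured, a controller can reproduce the delay operator internally. Such exact-memory controllers have been studied with Lyapunov–Krasovskii functionals [1] and with integral quadratic constraints (IQCs) [2, 3]. Recently, Wu [4] derived convex synthesis conditions for state-delayed LPV systems and the control law

$$u=F_c(\rho)\begin{bmatrix}x\\x_\psi\end{bmatrix}+H_c(\rho)w,\qquad w(t)=x(t)-x(t-\tau(t)),\tag{1}$$

where $x_\psi$ is the state of an IQC filter driven by $x$ and $w$. Input delays are treated in [5]. These designs can be refined through richer multipliers and Lyapunov functions. Every such refinement keeps the structure (1), so it is natural to ask what that structure itself gives up.

Limits on the achievable delay margin have mainly been studied for a delay in series with a rational plant and a time-invariant controller. Middleton and Miller [6] obtained upper bounds by replacing the delay with an all-pass function, and proved them tight in special cases. Ju and Zhang [7] refined the bound for complex poles. Lower bounds follow from analytic interpolation [8, 9]. The controllers in these works contain no copy of the uncertain delay.

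Controllers that do contain copies are classical in the theory of systems over rings [10, 11, 12], where stabilizability is related to a Hautus matrix in two variables. They also appear in gain scheduling, where a scheduling block of the plant's size suffices for the scaled small-gain test [13]. To our knowledge, neither theory gives the number of copies needed for stability itself over a whole delay interval.

This paper finds that number. We allow any linear finite-order controller that delays the plant state and $m$ further scalar signals. As in (1), its gains may depend on $\rho$ but not on $\tau$. For time-invariant plants and constant delays, the results are as follows.

1. Stabilization on $[0,\bar\tau]$ is possible for some $m$ exactly when an explicit test holds at the points where the Hautus matrix loses rank. In that case $m=m_n$ suffices, for any number of inputs and without genericity assumptions (Theorems 1 and 2).
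2. For $n\ge4$, an explicit family of plants with a small parameter $\epsilon$ has infinite margin with $m_n$ lines, and margin $O(\epsilon^{1/(n+m)})$ with $m<m_n$ lines (Theorem 3).

In particular, for every $\bar\tau>0$ there is a four-state plant that no controller (1) stabilizes on $[0,\bar\tau]$, although two more delay lines stabilize it for all constant delays. No choice of multipliers can remove this gap.

The all-pass substitution in Lemma 1 follows [6, 7], and the synthesis uses the ring viewpoint of [10]. The number $n+m_n=\binom n2$, for $n\ge3$, is the classical count of rank-drop points of a generic $(n-1)\times n$ matrix of linear forms on the projective plane. The new step is to show that this count governs the number of delay lines, from above and from below.

**Notation.** $\bar{\mathbf C}_+$ is the closed right half-plane, $j=\sqrt{-1}$, and $\arg$ is the principal argument. $\mathcal O=\mathbf{RH}_\infty$ is the ring of proper real rational functions without poles in $\bar{\mathbf C}_+$, and $\mathcal O_{\mathbf C}=\mathcal O\oplus j\mathcal O$. Conjugates, real parts and imaginary parts in $\mathcal O_{\mathbf C}$ refer to this decomposition. With $\sigma=1/(s+1)$, these rings are localizations of $\mathbf R[\sigma]$ and $\mathbf C[\sigma]$, and hence principal ideal domains. The module generated by the columns of $X$ is $\operatorname{im}X$.

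Section 2 collects the analytic and algebraic tools. Section 3 states the problem and derives necessary conditions. Section 4 constructs the controllers. Section 5 gives the examples, including those that prove sharpness, and Section 6 concludes.

## 2 Preliminaries

Throughout, $0<\bar\tau<\infty$. The variable $z$ stands for $e^{-s\tau}$, and we put

$$g(s,z)=s\,\frac{1+z}{1-z},\qquad g_\tau(s)=g(s,e^{-s\tau})=s\coth\frac{s\tau}2 .$$

If $\operatorname{Re}s_0>0$ and $z_0\ne1$, there are unique real numbers $a,c$ such that

$$g(s_0,z_0)=a+jcs_0.\tag{2}$$

Dividing by $s_0$ and taking real parts shows that $a$ has the sign of $1-|z_0|$.

**Definition 1.** The *critical delay* $h(s_0,z_0)$ of a point of $\bar{\mathbf C}_+\times\mathbf C$ is

- (a) $0$, if $z_0=1$;
- (b) $\displaystyle\sup_{\omega\ne0}\frac2\omega\arg(a-c\omega+j\omega)$, if $\operatorname{Re}s_0>0$ and $|z_0|<1$;
- (c) $2\pi/|\omega_1|$, if $s_0=j\omega_1\ne0$ and $|z_0|<1$;
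- (d) the least $\tau>0$ with $e^{-s_0\tau}=z_0$, if $s_0=j\omega_1\neq0$, $|z_0|=1$ and $z_0\ne1$;
- (e) $\infty$ otherwise, that is, if $|z_0|>1$, or if $s_0=0$ and $z_0\ne1$.

In case (b) with $c=0$, the value is $2/a$. The next two lemmas show that $h$ decides whether a characteristic function that is stable on $[0,\bar\tau]$ can vanish at $(s_0,z_0)$.

**Lemma 1.** *Let $\chi(s,z)$ be a polynomial, monic in $s$, such that*

$$\chi(s,e^{-s\tau})\ne0\qquad\text{for all }s\in\bar{\mathbf C}_+,\ \tau\in[0,\bar\tau].\tag{3}$$

*Then $\chi(s_0,z_0)\ne0$ whenever $h(s_0,z_0)\le\bar\tau$.*

*Proof:* Cases (a) and (d) are contained in (3). Since $\chi$ is monic, it has no zeros with $|z|\le1$ and $|s|$ large.

In case (c), $e^{-j\omega\tau}$ covers the unit circle for each $|\omega|\ge|\omega_1|$, so $\chi(j\omega,\cdot)$ has no zero on that circle. Its number of zeros inside the circle therefore stays constant as $|\omega|$ grows. That number is zero for large $|\omega|$.

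In case (b), let

$$b(s)=\frac{a+jcs-s}{a+jcs+s}.$$

This is a stable all-pass function with $b(0)=1$ and $b(s_0)=z_0$. For $\omega\ne0$ we have $b(j\omega)=e^{-j\omega\tau(\omega)}$, where $\tau(\omega)=\frac2\omega\arg(a-c\omega+j\omega)\in[0,\bar\tau]$. By (3), the functions $\chi(s,b(\theta s))$, $0\le\theta\le1$, have no imaginary zeros. Their zeros in $\bar{\mathbf C}_+$ are uniformly bounded, and there are none for $\theta=0$. By the argument principle there are none for $\theta=1$. *Q.E.D.*

**Lemma 2.** *If $h(s_0,z_0)>\bar\tau$, there is a strictly proper $\phi\in\mathcal O_{\mathbf C}$ with $(1-z_0)\phi(s_0)=1$ and*

$$(1-e^{-s\tau})\phi(s)\ne1\qquad\text{for all }s\in\bar{\mathbf C}_+,\ \tau\in[0,\bar\tau].\tag{4}$$

*If $s_0$ and $z_0$ are real, $\phi$ can be taken in $\mathcal O$.*

*Proof:* If $s_0=0$, take $\phi=\epsilon/((1-z_0)(s+\epsilon))$ with small $\epsilon>0$, and use $|1-e^{-s\tau}|\le\bar\tau|s|$. Assume from now on that $s_0\ne0$.

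*Step 1: an affine interpolant.* We find $l(s)=\beta+k(s-j\omega_0)$, with $\beta$ and $\omega_0$ real, such that

$$l(s_0)=g(s_0,z_0),\qquad|\omega_0|<2\pi/\bar\tau,\qquad\beta<g_{\bar\tau}(j\omega_0),\qquad\operatorname{Re}k<0.\tag{5}$$

Note that $g_\tau(j\omega)=\omega\cot(\omega\tau/2)$ is strictly decreasing in $\tau$ as long as $|\omega|\tau<2\pi$, and that $g_\tau(0)=2/\tau$.

Let $\operatorname{Re}s_0>0$. We first choose $|\omega_0|<2\pi/\bar\tau$ with $a-c\omega_0<g_{\bar\tau}(j\omega_0)$. If $a\le0$ or $c=0$, then $\omega_0=0$ works. Otherwise take $\omega_0$ with $\tau_0:=\frac2{\omega_0}\arg(a-c\omega_0+j\omega_0)>\bar\tau$. Then $|\omega_0|\tau_0<2\pi$ and $a-c\omega_0=g_{\tau_0}(j\omega_0)<g_{\bar\tau}(j\omega_0)$. Now (5) holds for any $\beta$ strictly between $a-c\omega_0$ and $g_{\bar\tau}(j\omega_0)$, with

$$k=jc+\frac{a-c\omega_0-\beta}{s_0-j\omega_0}.$$

Let $s_0=j\omega_1$. If $|z_0|=1$, take $\omega_0=\omega_1$, $k=-1$ and $\beta=g_{h}(j\omega_1)$, where $h=h(s_0,z_0)$. Otherwise, for any real $\beta$ and any $\omega_0\ne\omega_1$, the interpolation condition gives

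$$\operatorname{Re}k=\frac{\omega_1}{\omega_1-\omega_0}\operatorname{Re}\frac{1+z_0}{1-z_0}.$$

If $|z_0|>1$, take $\omega_0=0$. If $|z_0|<1$, take $\omega_0/\omega_1>1$ with $|\omega_0|<2\pi/\bar\tau$. In both cases any $\beta<g_{\bar\tau}(j\omega_0)$ gives (5).

*Step 2: separation.* Let $0<\tau\le\bar\tau$ and $\Omega_i=2\pi i/\tau$ for integers $i$. The partial fraction expansion of $\coth$, summed symmetrically, gives

$$\frac{g_\tau(s)-\beta}{s-j\omega_0}=\frac{g_\tau(j\omega_0)-\beta}{s-j\omega_0}+\frac2\tau\sum_{i\ne0}\frac{\Omega_i}{\Omega_i-\omega_0}\,\frac1{s-j\Omega_i}.$$

All coefficients are positive by (5). The left side therefore has nonnegative real part on $\bar{\mathbf C}_+$ and cannot equal $k$. Also $g_\tau(j\omega_0)>\beta$. Thus $g_\tau-l$ has no zero in $\bar{\mathbf C}_+$.

Put $\phi_0(s)=\frac12(1+l(s)/s)=\phi_\infty+\kappa/s$. Then $(1-z_0)\phi_0(s_0)=1$, $\operatorname{Re}\phi_\infty<\frac12$, and

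$$1-(1-e^{-s\tau})\phi_0(s)=\frac{1-e^{-s\tau}}{2s}\,\bigl(g_\tau(s)-l(s)\bigr).$$

The left side equals $1$ when $s\ne0$ and $e^{-s\tau}=1$. Hence $\phi_0$ satisfies (4) for all $s\ne0$. Letting $s\to0$ gives $\kappa\tau\ne1$.

*Step 3: regularization.* The compact convex sets

$$Z_1=\{\kappa\tau:0\le\tau\le\bar\tau\},\qquad Z_2=\{(1-z)\phi_\infty:|z|\le1\}$$

contain $0$ but not $1$. Choose $\gamma_i\ne0$ so that the half-plane $1+\gamma_i\bar{\mathbf C}_+$ misses $Z_i$. Since it misses $0$, we have $\operatorname{Re}\gamma_i>0$. For a real point $(s_0,z_0)$, $\phi_0$ is real and we can take $\gamma_1=\gamma_2=1$. Define

$$\psi_\epsilon(s)=(1+\epsilon\gamma_1/s)(1+\epsilon\gamma_2s),\qquad\phi_\epsilon=\psi_\epsilon(s_0)\,\phi_0/\psi_\epsilon .$$

This function is stable and strictly proper, and $\phi_\epsilon(s_0)=\phi_0(s_0)$.

Suppose that (4) fails for $\phi_\epsilon$ along a sequence $\epsilon\to0$. The offending pairs $(s,\tau)$ have $s\ne0$ and

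$$\psi_\epsilon(s_0)(1-e^{-s\tau})\phi_0(s)=\psi_\epsilon(s).$$

Pass to a subsequence on which $\tau$ and $e^{-s\tau}$ converge and $s\to s_*\in\bar{\mathbf C}_+\cup\{\infty\}$. A finite $s_*\ne0$ contradicts Step 2. If $s_*=0$, then $1+\epsilon\gamma_1/s$ tends to a point of $Z_1$. If $s_*=\infty$, then $1+\epsilon\gamma_2s$ tends to a point of $Z_2$. Both contradict the choice of $\gamma_i$. *Q.E.D.*

We also use three known algebraic facts. The *reachable module* of a matrix pair $(F,G)$ is $\sum_{i\ge0}\operatorname{im}F^iG$. The pair is *reachable* if this is the whole state module.

**Lemma 3.**

1. *(Morse [10].) If $(F,G)$ is reachable over a principal ideal domain and $F$ is $k\times k$, then $\det(\mu I-F-GK)=\mu^k$ for some $K$ over that ring.*
2. *(Forney [14].) Every subspace $V\subset\mathbf R(\sigma)^n$ has a polynomial basis matrix whose maximal minors are coprime and whose column degrees sum to the largest degree of these minors. Such a basis is called minimal, and this degree is denoted by $\deg V$.*
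3. *(Fitting ideals [15].) Let $L$ be a $k\times k'$ matrix over a commutative Noetherian ring $R$. If its cokernel has a composition series with factors $R/\mathfrak m_1,\dots,R/\mathfrak m_q$, then $\mathfrak m_1\cdots\mathfrak m_q$ lies in the ideal generated by the $k\times k$ minors of $L$.*

## 3 Problem Formulation

We study the plant of [4] without its performance channel:

$$\dot x(t)=A(\rho)x(t)+A_d(\rho)x(t-\tau(t))+B(\rho)u(t),\qquad x\in\mathbf R^n.\tag{6}$$

The matrices are continuous on a compact parameter set $\mathcal P$. Admissible trajectories satisfy $\rho\in\mathcal P$, $\|\dot\rho\|\le\nu$, $0\le\tau\le\bar\tau$ and $|\dot\tau|\le r$.

Write $\mathcal S(v)(t)=v(t)-v(t-\tau(t))$. The class $\mathcal K_m$ consists of the controllers

$$\begin{bmatrix}u\\\dot x_c\end{bmatrix}=F_c(\rho)\begin{bmatrix}x\\x_c\end{bmatrix}+H_c(\rho)\begin{bmatrix}\mathcal S(x)\\\mathcal S(C_cx_c)\end{bmatrix},\tag{7}$$

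where $x_c$ has any finite dimension and $C_c$ is a constant matrix with $m$ rows. All matrices are real and independent of $\tau$. Every controller (1) belongs to $\mathcal K_0$, whichever multipliers produce its filter.

Constant $\rho$ and $\tau$ are admissible for all $r,\nu\ge0$. Conditions that are necessary for the frozen plant are therefore necessary for (6). We now freeze $\rho$ and omit it.

The closed loop has the form $\dot\xi=\mathcal A\xi+\mathcal B\,\mathcal S(\mathcal C\xi)$, where $\mathcal C=\operatorname{diag}\{I_n,C_c\}$ has $n+m$ rows. Its characteristic polynomial satisfies

$$\chi(s,z)=\det\bigl(sI-\mathcal A-(1-z)\mathcal B\mathcal C\bigr),\qquad\deg_z\chi\le n+m.\tag{8}$$

A controller *stabilizes on $[0,\bar\tau]$* if the closed loop is asymptotically stable for each constant delay in this interval. This is equivalent to (3), and the stability is then exponential [16]. The *margin* of $\mathcal K_m$ is the supremum of the $\bar\tau$ achievable in $\mathcal K_m$, or zero if there is none.

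A *Hautus point* is a pair $(s,z)\in\bar{\mathbf C}_+\times\mathbf C$ with

$$\operatorname{rank}\begin{bmatrix}sI-A-zA_d&B\end{bmatrix}<n .$$

The first part of the next theorem is a limit for all $m$. The second part depends on $m$.

**Theorem 1.** *Suppose that a controller in $\mathcal K_m$ stabilizes the frozen plant on $[0,\bar\tau]$, and put $d=n+m$.*

*(i) The plant satisfies*

$$h(s,z)>\bar\tau\qquad\text{at every Hautus point }(s,z).\tag{9}$$

*(ii) Suppose also that there are $d+1$ Hautus points $(s_i,z_i)$ with $|s_i-1|\le\eta|s_i+1|$, $\eta<1$, whose values $g(s_i,z_i)$ lie in $[-1,0]$ and differ pairwise by at least $\delta>0$. Then*

$$\frac{\bar\tau}{2+\bar\tau}\le\frac{8\,\eta^{1/d}}{\delta}.\tag{10}$$

*Proof:* A left null vector of the Hautus matrix, padded with zeros, annihilates the matrix in (8). So $\chi$ vanishes at all Hautus points, and Lemma 1 gives (i).

For (ii), consider the polynomial

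$$P(s,y)=(y+s)^d\,\chi\Bigl(s,\frac{y-s}{y+s}\Bigr),\qquad\operatorname{Re}s>0.$$

Its coefficient of $y^d$ is $\chi(s,1)\ne0$, so it has $d$ roots $y_1(s),\dots,y_d(s)$. For real $y\ge2/\bar\tau$, the point $(s,(y-s)/(y+s))$ has $a=y$ and $c=0$ in (2). Its critical delay is $2/y\le\bar\tau$. By Lemma 1, no root lies in $[2/\bar\tau,\infty)$. Hence the principal square roots

$$w_k(s)=\sqrt{1-\bar\tau y_k(s)/2}$$

have positive real part. Put

$$v_i=\sqrt{1-\bar\tau g(s_i,z_i)/2},\qquad f_i(s)=\prod_{k=1}^d\frac{w_k(s)-v_i}{w_k(s)+v_i}.$$

The function $f_i$ is symmetric in the roots. It is thus single-valued and continuous on $\operatorname{Re}s>0$. It is analytic outside the finitely many branch points, and therefore analytic throughout. Moreover $|f_i|<1$, and $f_i(s_i)=0$ because $g(s_i,z_i)$ is a root of $P(s_i,\cdot)$. The Schwarz lemma gives $|f_i(1)|\le\eta$.

For each of the $d+1$ indices $i$, some factor of $f_i(1)$ therefore has modulus at most $\eta^{1/d}$. Two indices $i\ne i'$ must share the same $k$. The triangle inequality for the pseudo-hyperbolic metric $|w-w'|/|w+\bar w'|$ now gives

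$$2\eta^{1/d}\ge\frac{|v_i-v_{i'}|}{v_i+v_{i'}}=\frac{|v_i^2-v_{i'}^2|}{(v_i+v_{i'})^2}\ge\frac{\bar\tau\delta/2}{4(1+\bar\tau/2)}.$$

This is (10). *Q.E.D.*

**Remark 1.** Besides (3), the proof uses only that $\chi$ is monic in $s$, has degree at most $n+m$ in $z$, and vanishes at the Hautus points. It also covers $m$ delay lines connected in cascade, provided every loop through the lines contains an integrator.

## 4 Delay-Dependent Control Synthesis

We now show that (9) is sufficient, with a number of lines that depends only on $n$.

**Theorem 2.** *If the frozen plant satisfies (9), then a controller in $\mathcal K_{m_n}$, $m_n=\max\{0,n(n-3)/2\}$, stabilizes it on $[0,\bar\tau]$. Consequently, for every $m\ge m_n$ the margin of $\mathcal K_m$ is the infimum of $h$ over the Hautus points, with $\inf\emptyset=\infty$.*

*Proof:* The last statement follows from the first and Theorem 1(i). If $B=0$, every zero of $\det(sI-A-zA_d)$ in $\bar{\mathbf C}_+\times\mathbf C$ is a Hautus point. By Lemma 2, none has the form $(s,e^{-s\tau})$ with $\tau\in[0,\bar\tau]$, so the plant is already stable. Otherwise we discard redundant inputs and assume that $B$ has full column rank $p\ge1$.

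*Step 1: reduction to pole assignment over $\mathcal O$.* By (9) there is no Hautus point with $z=1$. Choose $K$ so that $A_K=A+A_d+BK$ is Hurwitz, and put

$$J=I-\sigma(I+A_K)=\sigma(sI-A_K),\qquad F=-J^{-1}A_d,\qquad G=J^{-1}B .$$

The matrix $J$ is invertible over $\mathcal O$, so $G$ is left invertible over $\mathcal O$. For matrices $Q_{ik}$ over $\mathcal O$, consider the controller

$$u=Kx+Q_{11}\mathcal S(x)+Q_{12}\mathcal S(v),\qquad v=\sigma\bigl(Q_{21}\mathcal S(x)+Q_{22}\mathcal S(v)\bigr)\in\mathbf R^m .$$

The filter producing $v$ is strictly proper. A stable realization of the two filters therefore gives a member of $\mathcal K_m$. For this controller $\mathcal A$ is Hurwitz, and

$$\chi(s,z)=\det(sI-\mathcal A)\det\bigl(I-(1-z)\sigma T\bigr),\qquad T=\begin{bmatrix}F+GQ_{11}&GQ_{12}\\Q_{21}&Q_{22}\end{bmatrix}.\tag{11}$$

Call a monic polynomial $f\in\mathcal O_{\mathbf C}[\mu]$ *safe* if $(1-e^{-s\tau})\mu\ne s+1$ whenever $f(s,\mu)=0$, $s\in\bar{\mathbf C}_+$ and $\tau\in[0,\bar\tau]$. The polynomial $\mu$ is safe, and so are products and conjugates of safe polynomials. By (11), it suffices to make $\det(\mu I-T)$ safe.

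Call $(s_0,\mu_0)$, with $s_0\in\bar{\mathbf C}_+\cup\{\infty\}$, a *fixed mode* if $[\mu_0I-F(s_0),\ G(s_0)]$ has rank less than $n$. For each fixed mode there is $\lambda\in\mathcal O_{\mathbf C}$ such that

$$\lambda(s_0)=\mu_0\quad\text{and}\quad\mu-\lambda\ \text{is safe}.\tag{12}$$

Indeed, if $s_0=\infty$ or $\mu_0=0$, take $\lambda=\mu_0(s+1)/(s+1+2|\mu_0|)$, for which $|\sigma\lambda|<\frac12$ on $\bar{\mathbf C}_+$. Otherwise define $z_0$ by $(1-z_0)\mu_0=s_0+1$. The identity

$$(1-z_0)J(s_0)\bigl(\mu_0I-F(s_0)\bigr)=s_0I-A-z_0A_d-BK$$

shows that $(s_0,z_0)$ is a Hautus point. Take $\lambda=(s+1)\phi$, with $\phi$ from Lemma 2. In both cases $\lambda\in\mathcal O$ if the fixed mode is real, where $\infty$ counts as real.

*Step 2: the obstruction module.* Let $\mathcal R\subset\mathcal O^n$ be the reachable module of $(F,G)$, and let $n_1$ be its rank. Let $\bar{\mathcal R}$ be the intersection of $\mathcal O^n$ with the $\mathbf R(\sigma)$-span of $\mathcal R$. Define

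$$M=\bar{\mathcal R}/\mathcal R,\qquad\ell=\dim_{\mathbf R}M .$$

We claim that

$$\ell\le\sum_{i=p}^{n_1-1}(n-i).\tag{13}$$

Put $\mathcal R_1=\operatorname{im}G$ and $\mathcal R_{i+1}=J^{-1}(\operatorname{im}B+A_d\mathcal R_i)$. These modules increase to $\mathcal R$. Let $V_i$ be the $\mathbf R(\sigma)$-span of $\mathcal R_i$, and let $W_i=JV_i$. Their dimensions satisfy $p=d_1<\dots<d_q=n_1$ for some $q$. Write $\bar V_i$ and $\bar W_i$ for the intersections with $\mathcal O^n$, and put $\ell_i=\dim_{\mathbf R}\bar V_i/\mathcal R_i$. Then $\ell_1=0$, $\deg W_1=0$ and $\ell\le\ell_q$.

By Jacobi's identity, each $d_i\times d_i$ minor of $J^{-1}$ is a polynomial in $\sigma$ of degree at most $n-d_i$, divided by $\det J$. Apply $J^{-1}$ to a minimal basis of $W_i$. The Cauchy–Binet formula gives

$$\deg V_i\le\deg W_i+n-d_i.\tag{14}$$

Next let $Z$ be a minimal basis of $V_i$. Select a basis $Y$ of $W_{i+1}$ from the columns of $[B,\ A_dZ]$. Its maximal minors have degree at most $\deg V_i$. A minimal basis $Z'$ of $W_{i+1}$ has a polynomial left inverse. It therefore generates $\bar W_{i+1}$, and $Y=Z'X$ with $X$ polynomial. Hence

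$$\dim_{\mathbf R}\frac{\bar W_{i+1}}{\operatorname{im}B+A_d\bar V_i}\le\dim_{\mathbf R}\frac{\bar W_{i+1}}{\operatorname{im}Y}\le\deg\det X\le\deg V_i-\deg W_{i+1}.$$

Replacing $\bar V_i$ by $\mathcal R_i$ on the left adds at most $\ell_i$ to the dimension, and the resulting dimension is $\ell_{i+1}$. With (14), we obtain

$$\ell_{i+1}+\deg W_{i+1}\le\ell_i+\deg W_i+n-d_i .$$

Summing over $i<q$ proves (13).

*Step 3: decomposition.* The module $\bar{\mathcal R}$ is an $F$-invariant direct summand of $\mathcal O^n$. In an adapted basis,

$$F=\begin{bmatrix}F_1&*\\0&F_2\end{bmatrix},\qquad G=\begin{bmatrix}G_1\\0\end{bmatrix},$$

where $F_1$ is $n_1\times n_1$ and $G_1$ is left invertible. The change of basis can be absorbed into the $Q_{ik}$. Every zero of $\det(\mu I-F_2)$ with $s\in\bar{\mathbf C}_+$ is a fixed mode, so this polynomial is safe by (12). It remains to solve the problem of Step 1 for $(F_1,G_1)$. From now on $T$ refers to this pair.

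Let $\mu$ act as $F$. Then $M$ is the cokernel of $[\mu I-F_1,\ G_1]$ over $\mathcal O[\mu]$. Each composition factor $S=\mathcal O[\mu]/\mathfrak m$ of $M$ is a finite field extension of $\mathbf R$. Thus $\mathfrak m$ is the kernel of evaluation at a point $(s_0,\mu_0)$ with $s_0\in\bar{\mathbf C}_+\cup\{\infty\}$. We have $\dim_{\mathbf R}S=1$ if the point is real, and $\dim_{\mathbf R}S=2$ otherwise.

This point is a fixed mode, because the maximal minors of $[\mu I-F,\ G]$ annihilate $\mathcal O^n/\mathcal R\supset M$. With $\lambda$ from (12), put $f_S=\mu-\lambda$ in the real case and $f_S=(\mu-\lambda)(\mu-\bar\lambda)$ otherwise. Then $f_S$ is a safe element of $\mathfrak m$, of degree $\dim_{\mathbf R}S$.

*Step 4: one input.* Let $p=1$, $m=\max\{\ell-n_1,0\}$, and

$$f=\mu^{\max\{n_1-\ell,0\}}\prod_Sf_S,$$

where the product runs over a composition series of $M$. This polynomial is safe and has degree $n_1+m$.

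Up to sign, the maximal minors of $[\mu I-F_1,\ G_1]$ are $\Delta=\det(\mu I-F_1)$ and the entries of $N=\operatorname{adj}(\mu I-F_1)G_1$. By Lemma 3(3), $f=\pi\Delta-\zeta N$ for a polynomial $\pi$ and a polynomial row $\zeta$. Divide $\zeta$ on the right by $\mu I-F_1$. Since $(\mu I-F_1)N=G_1\Delta$, the quotient can be absorbed into $\pi$, and we may assume that $\zeta$ is independent of $\mu$. As $\deg N<n_1$, the polynomial $\pi$ is then monic of degree $m$.

Use a companion realization over $\mathcal O$ to write

$$\zeta/\pi=Q_{11}+Q_{12}(\mu I-Q_{22})^{-1}Q_{21},\qquad\det(\mu I-Q_{22})=\pi .$$

Then $\det(\mu I-T)=\pi\det(\mu I-F_1-G_1\zeta/\pi)=\pi\Delta-\zeta N=f$. The sum in (13) omits $n-n_1$ positive terms of $\sum_{i=1}^{n-1}(n-i)$. Hence $\ell-n_1\le\binom n2-n$, and $m\le m_n$.

*Step 5: several inputs.* Let $p\ge2$. If $\ell=0$, Lemma 3(1) solves the problem with $m=0$. Otherwise we construct a solution with $m\le\ell-1$. This suffices, because (13) gives $\ell-1\le\binom{n-1}2-1=n(n-3)/2$.

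Starting with empty matrices, we build $\Pi\in\mathcal O^{n_1\times e}$ and $\Lambda\in\mathcal O^{e\times e}$ such that

$$\operatorname{im}(F_1\Pi-\Pi\Lambda)\subset\operatorname{im}G_1,\qquad\det(\mu I-\Lambda)\ \text{is safe}.\tag{15}$$

Under (15), $\mathcal R'=\mathcal R+\operatorname{im}\Pi$ is the reachable module of $(F_1,[G_1,\Pi])$.

If $\mathcal R'\ne\mathcal O^{n_1}$, choose a simple $\mathcal O[\mu]$-submodule $S$ of $\mathcal O^{n_1}/\mathcal R'$, with its function $\lambda$ from Step 3. Complexify if $\dim_{\mathbf R}S=2$. There is a vector $y$, representing a nonzero element of $S$ or of its complexification, with $(F_1-\lambda I)y\in\mathcal R'$. Since

$$\mathcal R'=(F_1-\lambda I)\mathcal R'+\operatorname{im}[G_1,\Pi],$$

we can change $y$ by an element of $\mathcal R'$ so that $(F_1-\lambda I)y\in\operatorname{im}[G_1,\Pi]$.

Append $y$ to $\Pi$ in the real case, and append $\operatorname{Re}y$ and $\operatorname{Im}y$ otherwise. Then (15) holds with a block triangular extension of $\Lambda$, whose new diagonal block has characteristic polynomial $f_S$. The real codimension of $\mathcal R'$ falls by at least the number of appended columns.

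At the first step we also divide $y$ by the greatest common divisor of its entries. This preserves $(F_1-\lambda I)y\in\operatorname{im}G_1$, because $G_1$ is left invertible, and it can only enlarge the new $\mathcal R'$. The process ends with $1\le e\le\ell$, with $(F_1,[G_1,\Pi])$ reachable, and with the entries of $\Pi$ coprime.

By the Smith form, $\mathcal O^{n_1}$ has a basis $[y_1,E]$ with $y_1\in\operatorname{im}\Pi$. Let $L$ be the coordinate map with $Ly_1=0$ and $LE=I$. The pair $(LF_1E,\ L[G_1,\Pi])$ is reachable. Indeed, the preimage under $L$ of its reachable module contains $\operatorname{im}[G_1,\Pi]$, and hence contains $F_1y_1$ by (15). This preimage is therefore $F_1$-invariant, and so it equals $\mathcal O^{n_1}$.

By Lemma 3(1), there are $K_1,K_2$ such that $\Lambda_0=L(F_1E+G_1K_1+\Pi K_2)$ has characteristic polynomial $\mu^{n_1-1}$. Since $\ker L\subset\operatorname{im}\Pi$, we have $F_1E+G_1K_1=E\Lambda_0+\Pi X$ for some $X$. Together with (15), this gives a matrix $U$ such that

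$$F_1\hat\Pi+G_1U=\hat\Pi\hat\Lambda,\qquad\hat\Pi=[\Pi,\ E],\qquad\hat\Lambda=\begin{bmatrix}\Lambda&X\\0&\Lambda_0\end{bmatrix}.$$

The matrix $\hat\Pi$ is surjective, so we can append $e-1$ rows to obtain a matrix $\Theta$ that is invertible over $\mathcal O$. The first $n_1$ rows of $T=\Theta\hat\Lambda\Theta^{-1}$ are $[F_1,\ 0]+G_1U\Theta^{-1}$. Thus $T$ has the form (11) with $m=e-1\le\ell-1$. Its characteristic polynomial is $\mu^{n_1-1}\det(\mu I-\Lambda)$, which is safe. *Q.E.D.*

A standard frozen-time argument carries the result over to slowly varying plants.

**Corollary 1.** *If a controller (7), with any $m$, asymptotically stabilizes (6) along all admissible trajectories for some $r,\nu\ge0$, then (9) holds at every $\rho\in\mathcal P$.*

*Conversely, suppose that (9) holds at every $\rho\in\mathcal P$. Then there are $r,\nu,T_s>0$ and finitely many constant-gain controllers in $\mathcal K_{m_n}$, sharing $x_c$ and $C_c$, with the following property. Selecting one of them on each interval $[iT_s,(i+1)T_s)$ according to $\rho(iT_s)$ makes the closed loop exponentially stable, uniformly over admissible trajectories.*

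*Proof:* The first statement is Theorem 1(i).

For the second, write the closed loop as $\dot\xi=\mathcal A_0\xi+\mathcal A_1\xi(t-\tau)$. Stability of a constant triple $(\mathcal A_0,\mathcal A_1,\tau)$ is an open condition. So each controller from Theorem 2 stabilizes on $[0,\bar\tau]$ throughout a closed neighborhood of its design parameter. Finitely many such neighborhoods cover $\mathcal P$. After changing coordinates and adding decoupled stable states, their controllers have a common order and $C_c=[I_{m_n},\ 0]$.

The resulting stable triples form a compact set. Their characteristic roots lie to the left of a common line $\operatorname{Re}s=-\kappa<0$, on which the resolvents are uniformly $O(1/(1+|s|))$. Plancherel's theorem and the differential equation then bound $e^{\kappa t}X(t)$ and its derivative uniformly in $L_2$, where $X$ is the fundamental solution. The frozen systems therefore share one exponential decay estimate.

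Put $|\xi|_t=\max_{[t-2\bar\tau,t]}\|\xi\|$. Choose $T_s\ge2\bar\tau$ so that every frozen system reduces this norm by a factor of $4$ in time $T_s$. Let $t_0=iT_s$ with $i\ge1$. On $[t_0-\bar\tau,t_0+T_s]$, the true solution has Lipschitz constant at most $C|\xi|_{t_0}$, with $C$ independent of $r$ and $\nu$. By Gronwall's inequality, on $[t_0,t_0+T_s]$ it differs from the solution of the system frozen at $t_0$ by $o(1)|\xi|_{t_0}$ as $r,\nu\to0$, uniformly over trajectories. For small rates, $|\xi|_{t_0+T_s}\le\frac12|\xi|_{t_0}$. *Q.E.D.*

**Remark 2.** For $n\le3$, the controller of Theorem 2 has the form (1), with a stable filter driven by $w$. The filter comes from the construction above. We do not claim that the matrix inequalities of [4] find or certify this controller.

## 5 Examples

The first example consists of $n$ scalar delay equations driven by a common input. Let $1\le\alpha_1<\dots<\alpha_n=\alpha$ be integers whose sums $\alpha_i+\alpha_k$, $i<k$, are all distinct. For instance, one may take $\alpha_i=2^{i-1}$. For $0<\epsilon\le1/(4\alpha^4)$, consider

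$$\dot x_i(t)=(1+\epsilon\alpha_i^2)\,x_i(t)+\epsilon\alpha_i\,x_i(t-\tau)+u(t),\qquad i=1,\dots,n.\tag{16}$$

All coefficients lie in $[0,2]$.

**Theorem 3.** *Let $n\ge4$.*

*(i) One controller in $\mathcal K_{m_n}$ stabilizes (16) for every constant delay $\tau\ge0$.*

*(ii) If $m<m_n$ and a controller in $\mathcal K_m$ stabilizes (16) on $[0,\bar\tau]$, then*

$$\frac{\bar\tau}{2+\bar\tau}\le32\,\alpha^2\,(\epsilon\alpha^2)^{1/(n+m)}.$$

*In particular, the margin of $\mathcal K_{m_n-1}$ tends to zero with $\epsilon$, and $m_n$ cannot be lowered in Theorem 2.*

*Proof:* The Hautus matrix loses rank exactly when at least two of the numbers $s-1-\epsilon\alpha_i^2-\epsilon\alpha_iz$ vanish. The Hautus points are therefore the $\binom n2$ points

$$s_{ik}=1-\epsilon\alpha_i\alpha_k,\qquad z_{ik}=-(\alpha_i+\alpha_k),\qquad i<k .$$

They satisfy $0<s_{ik}<1$ and $z_{ik}\le-3$.

The proof of Theorem 2 depends on $\bar\tau$ only through the functions supplied by Lemma 2. Here we may use

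$$\phi_{ik}(s)=\frac{s_{ik}+2}{(1-z_{ik})(s+2)} .$$

Since $|\phi_{ik}|\le3/8$ on $\bar{\mathbf C}_+$, condition (4) holds for all $\tau\ge0$. This proves (i).

For (ii), $m<m_n$ means $n+m+1\le\binom n2$. We have

$$g(s_{ik},z_{ik})=-s_{ik}\Bigl(1-\frac2{\alpha_i+\alpha_k+1}\Bigr)\in[-1,0].$$

The denominators are distinct integers not exceeding $2\alpha$, so the terms in parentheses differ pairwise by at least $1/(2\alpha^2)$. Multiplication by $s_{ik}$ lowers each of them by an amount between $0$ and $\epsilon\alpha^2\le1/(4\alpha^2)$. Theorem 1(ii) thus applies with $\delta=1/(4\alpha^2)$ and $\eta=\epsilon\alpha^2$. *Q.E.D.*

For four states, take

$$A=I_4+\epsilon\operatorname{diag}\{1,4,9,25\},\qquad A_d=\epsilon\operatorname{diag}\{1,2,3,5\},\qquad B=[1\ \ 1\ \ 1\ \ 1]^T,$$

with $0<\epsilon\le10^{-4}$. The five Hautus points with $z=-3,\dots,-7$ allow $\delta=1/29$ and $\eta=5.01\epsilon$ in (10). Every stabilizing controller (1) must therefore satisfy

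$$\frac{\bar\tau}{2+\bar\tau}\le348\,\epsilon^{1/4},$$

for any rate bound $r\ge0$. One additional line leaves the margin at $O(\epsilon^{1/5})$. Two additional lines make the constant-delay margin infinite. For $n\ge6$ we have $m_n>n$, so even a second delay block of the plant's size is insufficient.

The second example shows a limit that no number of lines removes. The plant

$$\dot x_1=x_1+u,\qquad\dot x_2=x_2+x_2(t-\tau)+u$$

has the single Hautus point $(1,0)$, and $h(1,0)=2$. Since $e^{-s\tau}\ne0$, the plant is spectrally controllable for each delay. Nevertheless, the margin of $\mathcal K_m$ is exactly $2$ for every $m\ge0$. This agrees with the bound of [6] for an unstable pole at $1$, although the present controllers may contain arbitrarily many copies of the true delay.

The last example is the benchmark of [4], with $\rho\in[-1,1]$:

$$A=\begin{bmatrix}0&1+0.2\rho\\-2&-3+0.1\rho\end{bmatrix},\quad A_d=\begin{bmatrix}0.2\rho&0.1\\-0.2+0.1\rho&-0.3\end{bmatrix},\quad B=\begin{bmatrix}0.2\rho\\0.1+0.1\rho\end{bmatrix}.$$

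The row $[1+\rho,\ -2\rho]$ spans the left kernel of $B$. A Hautus point must therefore satisfy

$$(1+\rho)(s-0.2\rho z)-2\rho\bigl(2+(0.2-0.1\rho)z\bigr)=0,$$

$$(1+\rho)(1+0.2\rho+0.1z)+2\rho(s+3-0.1\rho+0.3z)=0.$$

Let $\operatorname{Re}s\ge0$ and $|z|\le1$. For $\rho<0$, the first left side has real part at least $3.2|\rho|$. For $\rho\ge0$, the second has real part at least $0.9$. Hence all Hautus points have $|z|>1$, and (9) holds for every $\bar\tau$. By Corollary 1, any prescribed delay bound can be achieved for this benchmark without additional lines, under sampled scheduling and sufficiently slow variation.

## 6 Concluding Remarks

For linear exact-memory state feedback with delay-independent gains, the worst-case number of additional delay lines needed to reach the best constant-delay margin is exactly $\max\{0,n(n-3)/2\}$. Up to three states, the structure of [4] with a free filter loses no margin. From four states on, its margin can be arbitrarily small where the best margin is infinite.

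Several questions remain open. The positive results require constant or sufficiently slow delays and parameters, and they give no explicit rate bounds. The plants (16) approach an unstabilizable plant as $\epsilon\to0$, and the size of the gap for well-conditioned plants is not determined here. Finally, we do not know whether a number of lines depending only on the plant dimensions suffices to approach the optimal $\mathcal L_2$ gain.
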